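\documentclass[a4paper,aps,prl,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\head}[1]{\bigskip\noindent{\it #1}.}
\newcommand{\proofbegin}{\noindent{\it Proof}. }
\newcommand{\proofend}{\hfill$\square$}

\begin{document}

\title{A computational paradox in community detection, assuming lattice problems are hard}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent Radicchi observed that correlating internal and external node degrees makes communities better defined and yet harder to find. We prove a form of this paradox for all polynomial-time algorithms. We assume that learning with errors is hard, as follows from the worst-case quantum hardness of lattice problems. Our networks are configuration models with $n$ nodes, two equal groups, and average degree $\Sigma$ between $(\log n)^{200}$ and $\sqrt n$. Internal and external degrees are asymptotically Poisson, with mean difference $\delta\sqrt\Sigma$ and correlation $\rho$, and we further align them within narrow windows. The graph then determines the communities exactly, with high probability, for every fixed $\delta\ge0$. Nevertheless, for $0\le\rho\le1/4$, efficient algorithms can beat a random guess when $\delta>1+\rho$ and cannot when $\delta<1+\rho$. They also fail at $\rho=2/3$ and $\delta=1.1$, where $97\%$ of the nodes have more internal than external links. With independent degrees of the same distributions, that fraction is only $86\%$, and a spectral method succeeds.
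\end{abstract}

\maketitle

\noindent A community is usually pictured as a set of nodes that are linked more often to each other than to the rest of a network~\cite{GN,Rad04}. Whether such sets can be found is best understood for two equal groups with independent Poisson internal and external degrees. Let $\Sigma=\langle k_{in}\rangle+\langle k_{out}\rangle$ and $\Delta=\langle k_{in}\rangle-\langle k_{out}\rangle$. Efficient algorithms beat a random guess when $\Delta>\sqrt\Sigma$, and no algorithm of any running time does when $0\le\Delta<\sqrt\Sigma$~\cite{DKMZ,NN,MNS,Mas,DAM}. Radicchi~\cite{Rad} kept the two degree distributions and changed only the way they are paired at the nodes. Sorting both sequences in the same order leaves fewer nodes with a majority of external links. Yet his calculations and simulations showed that it raises the threshold of two standard algorithms. He suggested that algorithms could be redesigned to use the dependence between the degrees.

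In this paper, we show that this dependence can carry complete information about the communities, none of which is available to efficient algorithms unless lattice problems are easy. We give a pairing of the same two Poisson distributions for which the graph determines the group of every node. We prove that polynomial-time algorithms nevertheless face a sharp threshold,
\begin{equation}
\Delta_c=(1+\rho)\sqrt\Sigma ,
\label{eq:main}
\end{equation}
when the correlation coefficient $\rho$ of the two degrees lies in $[0,1/4]$. The pairing is designed for this purpose, and the average degree must grow at least as a large power of $\log n$.

The closest earlier results concern the regular model, in which all nodes have the same two degrees. There the partition is unique when the degrees are large, and the second eigenvector finds it when $\Delta>2\sqrt{\Sigma-1}$~\cite{Brito}. Below that value the partition is still an exact eigenvector~\cite{Barucca}, and hardness of a noisy version is a conjecture~\cite{BBKMW}. Other evidence of hardness in community detection rests on average-case hypotheses, namely planted clique and its variants~\cite{HWX,BB} or the optimality of low-degree polynomials~\cite{HS,DHSS}. We know of no published derivation of a sharp threshold for two equal groups from a worst-case assumption. The idea of hiding a direction by making the projections on it nearly periodic comes from continuous learning with errors~\cite{BRST,GVV}, and reductions to sparse noisy equations appear in Ref.~\cite{BBTV}. The main new difficulty here is that the rest of the graph carries an extensive amount of information about the labels. We have to hide the secret in a part of the labels on which that information is silent.

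\head{The two ensembles} The network has $n=2N$ nodes. The labels $\sigma\in\{\pm1\}^n$ are uniform subject to $\sum_u\sigma_u=0$. Throughout, $\delta\ge0$ and $0\le\rho<1$ are fixed, $n\to\infty$, and
\[
(\log n)^{200}\le\Sigma\le\sqrt n,\qquad \Delta=\delta\sqrt\Sigma,\qquad a=\frac{\Sigma+\Delta}2,\qquad b=\frac{\Sigma-\Delta}2,\qquad z=\frac{\rho\Sigma}2 .
\]
Let $d=\lfloor\Sigma^{1/100}\rfloor$ and let $q$ be a prime in $[d^2,2d^2]$. Let $\chi$ be the law modulo $q$ of an integer $m$ drawn with probability proportional to $\exp(-\pi m^2/d^2)$. We have not optimized the exponents.

In each group, $M=\lceil N\Sigma^{-9/10}\rceil$ random nodes are {\it neutral}: their two degrees are independent Poisson variables with means $a$ and $b$. The remaining $n-o(n)$ nodes form the set $U$. Each of them draws three integers $(X,Y,Z)$ with probability proportional to
\begin{equation}
\Poi_{a-z}(X)\,\Poi_{b-z}(Y)\,\Poi_z(Z)\,\varphi(X-Y)
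\label{eq:law}
\end{equation}
and takes $k^{in}=X+Z$ and $k^{out}=Y+Z$. We compare two choices of $\varphi$:
\[
\text{\it plain ensemble: }\ \varphi(m)=1,\qquad\qquad \text{\it windowed ensemble: }\ \varphi(m)=q\,\chi(m\bmod q).
\]
The nodes draw independently, conditioned on the internal degrees of each group having an even sum and the external degrees of the two groups having equal sums. Internal half-edges are then matched uniformly within each group, and external half-edges uniformly across the groups. This is the construction of Ref.~\cite{Rad}, except that each group draws its own sequences. Loops and multiple edges are kept. A loop adds $2$ to the diagonal of the adjacency matrix $A$, so the {\it margin} of node $u$ is $m_u=k_u^{in}-k_u^{out}=\sigma_u(A\sigma)_u$.

In the windowed ensemble, a typical margin lies within about $\sqrt q$ of a multiple of $q$. One may picture this as Radicchi's sorting, carried out separately in each $q\times q$ window of degree pairs and then slightly blurred. The windows are much narrower than the spread $\sqrt\Sigma$ of the degrees. In both ensembles, as we check below, the degrees are asymptotically Poisson with correlation $\rho$, and $m_u/\sqrt\Sigma$ is asymptotically normal with mean $\delta$ and variance $1-\rho$.

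An algorithm receives the graph and the parameters, and returns $\hat\sigma\in\{\pm1\}^n$. Its {\it overlap} is $|\langle\hat\sigma,\sigma\rangle|/n$. A random guess has overlap $o(1)$.

\head{The hardness assumption} Let $\mathbf s$ be uniform in $\{\pm1\}^d$. A sample of learning with errors (LWE) is a pair $(\mathbf x,y)$, where $\mathbf x$ is uniform in $\mathbb Z_q^d$ and $y=\langle\mathbf x,\mathbf s\rangle+e \bmod q$, with independent noise $e\sim\chi$.
\begin{quote}
{\bf (H)} Every randomized algorithm running in time polynomial in $n$ has advantage $o(1)$ in distinguishing a stream of LWE samples with a common secret from a stream of uniform pairs.
\end{quote}
This hypothesis follows from worst-case hardness by two known reductions. First, consider uniform secrets in dimension $\ell$, a prime modulus $q$ polynomial in $\ell$, and Gaussian noise of width $w$ with $\sqrt\ell\ll w\ll q$. A distinguisher then gives a quantum algorithm that approximates the length of the shortest vector of every $\ell$-dimensional lattice within a factor $\tilde O(\ell q/w)$~\cite{Regev,Peikert}. Second, uniform secrets in dimension $\ell\asymp d/\log q$ reduce to secrets in $\{\pm1\}^d$, with the noise width multiplied by $O(\sqrt d)$~\cite{Mic}. Thus (H) holds when $\Sigma$ is a fixed power of $n$, unless a polynomial-time quantum algorithm achieves the factor $\ell^3$ for infinitely many $\ell$. If that task requires quantum time $\exp(\ell^{\Omega(1)})$, then (H) also holds when $\Sigma$ is a large enough power of $\log n$.

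\head{Results} We write whp for ``with probability tending to one''. The first theorem says that the windows identify the communities, even at $\Delta=0$.

\begin{theorem}\label{th:id}
In the windowed ensemble, whp $\sigma$ and $-\sigma$ are the only balanced labelings that maximize
\[
\mathcal S(\sigma')=\sum_u\cos\frac{2\pi(A\sigma')_u}{q}.
\]
\end{theorem}

\noindent The second says that efficient algorithms cannot see the windows.

\begin{theorem}\label{th:blind}
Assume {\rm(H)}. Every polynomial-time algorithm has advantage $o(1)$ in distinguishing the windowed from the plain ensemble, even if it is given $U$ and the labels of all nodes in $U$. In particular, every polynomial-time algorithm has the same expected overlap in the two ensembles, up to $o(1)$.
\end{theorem}

\noindent The third locates the threshold. For $0\le x\le1$, define
\begin{equation}
\Psi(x)=-\frac12\log(1-\rho^2x^2)+\frac{\delta^2(1-\rho^2)\,x^2}{2[(1+\rho)^2-4\rho^2x^2]},\qquad
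I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x).
\label{eq:psi}
\end{equation}

\begin{theorem}\label{th:thr}
{\rm(i)} If $\delta>1+\rho$, a polynomial-time spectral algorithm whp has overlap bounded away from zero in both ensembles.

{\rm(ii)} Suppose that $\Psi(x)<I(x)$ for all $0<x\le1$. Then every algorithm has expected overlap $o(1)$ in the plain ensemble. Under {\rm(H)}, so does every polynomial-time algorithm in the windowed ensemble.

{\rm(iii)} The condition in {\rm(ii)} holds whenever $\rho\le1/4$ and $\delta<1+\rho$. It also holds for $\rho=2/3$ and $\delta=1.1$.
\end{theorem}

\head{Typical degree sequences} Below, $c$ and $C$ are positive constants that may depend on $\delta$ and $\rho$. A quantity is {\it negligible} if it is smaller than every power of $1/n$. For a Poisson variable $W$ of mean $\nu$ and $j\not\equiv0 \bmod q$, we have $|\EE\exp(2\pi\mathrm i jW/q)|\le\exp(-8\nu/q^2)$. Fourier inversion gives
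\begin{equation}
\nu\ge q^2\log^2n\quad\Longrightarrow\quad W\text{ is uniform modulo $q$, up to a negligible relative error.}
\label{eq:equi}
\end{equation}
Averaging $\varphi$ over $X$ or over $Y$ in Eq.~(\ref{eq:law}) therefore shows that each of $k^{in}$, $k^{out}$ and $Z$ is Poisson up to a negligible error. Weighting by falling factorials of $X$, $Y$ and $Z$ only shifts these variables, so $\varphi$ has a negligible effect on all mixed moments of fixed order. This gives the limiting correlation and the limiting law of the margins.

The event on which we condition has probability at least $n^{-C}$. Indeed, the two external sums are independent and identically distributed with variance $O(n\Sigma)$, and the internal degrees of the neutral nodes randomize the parities. Negligible probabilities thus remain negligible after conditioning. Let $E=(E_+,E_-,E_0)$ count the edges inside each group and between the groups, and put $\bar E=(Na/2,Na/2,Nb)$. Chernoff bounds show that whp, in both ensembles,
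\begin{equation}
|k_u^{in}-a|,\ |k_u^{out}-b|,\ |Z_u-z|\le\sqrt\Sigma\log n\ \text{ for all }u,\qquad |E-\bar E|\le\sqrt{n\Sigma}\,\log n .
\label{eq:typ}
\end{equation}
Also, the empirical first and second moments of these node deviations, divided by $\sqrt\Sigma$, converge to their limiting expectations.

Let $P_{\rm B}$ be the Poisson block model. It has independent edge multiplicities of mean $a/N$ within a group and $b/N$ across, and loops of mean $a/2N$. Given its degrees, it is our configuration model. Given $E$, its degrees are independent Poisson variables conditioned on their sums. Hence, given $\sigma$ and $U$, the probability of the graph $G$ and the values $Z_u$ in our ensembles is
\begin{equation}
C_n\,P_{\rm B}(G)\,\Gamma(E)\prod_{u\in U}w(k_u^{in},k_u^{out},Z_u)\,\varphi(m_u),
\label{eq:density}
\end{equation}
where $C_n\le n^C$ is a normalization and
\[
w(i,j,Z)=\frac{\Poi_{a-z}(i-Z)\Poi_{b-z}(j-Z)\Poi_z(Z)}{\Poi_a(i)\Poi_b(j)},\qquad
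\Gamma(E)=\Poi_{Nb}(E_0)\prod_\pm\frac{\Poi_{Na}(2E_\pm)}{\Poi_{Na/2}(E_\pm)} .
\]
Raising $E_0$ by one multiplies $\Gamma$ by $Nb/(E_0+1)$, and raising $E_\pm$ multiplies it by $Na/(2E_\pm+1)$. So, for $E$ and $E'$ within $o(n\Sigma)$ of $\bar E$,
\begin{equation}
|\log\Gamma(E)-\log\Gamma(E')|\le\frac{C\,|E-E'|\,\big(1+|E-\bar E|+|E'-\bar E|\big)}{n\Sigma}.
\label{eq:gamma}
\end{equation}

We will twice use the matrix Chernoff bound~\cite{Tropp}. Suppose that independent positive semidefinite matrices of dimension at most $n$ have norm at most $L$, and that the expectation of their sum has norm at most $\mu$. Then their sum has norm at most $2\mu$ with probability at least $1-ne^{-\mu/(3L)}$.

\head{The windows identify the communities} We prove Theorem~\ref{th:id}. Put $\theta=2\pi/q$. For $u\in U$, the margin modulo $q$ is drawn from $\chi$ up to a negligible error, and $d/q\to0$. Thus whp $\mathcal S(\sigma)=\sum_u\cos\theta m_u=n-o(n)$. Fix degrees that satisfy this and Eq.~(\ref{eq:typ}).

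Up to a global sign, a competitor $\sigma'$ is obtained by flipping a set $T$ of $r$ nodes, half in each group, with $2\le r\le n/2$. A node $u\notin T$ then contributes $\cos\theta(m_u-2W_u)$ to $\mathcal S(\sigma')$. Here $W_u$ is its number of internal edges to $T$ minus its number of external edges to $T$.

The half-edges outside $T$ are of four kinds, according to their group and to whether they are internal. Expose the partners of the $O(r\Sigma)$ half-edges of $T$ one at a time. The usual switching of two pairs bounds the martingale differences by a constant. By Azuma's inequality, the fraction of each kind that is matched into $T$ is $(r/n)(1+O(\Sigma^{-1/4}))$, except with probability $\exp(-cr\sqrt\Sigma)$. There are at most $n^r$ sets of size $r$, so whp this holds for all $T$.

Given the four fractions, the half-edges matched into $T$ form independent uniform subsets, by symmetry. At the cost of a factor $n^C$ in probability, we may instead select every half-edge independently, with the fraction for its kind as probability. The $W_u$ are then independent differences of binomial variables. With $\nu=r\Sigma/n$, they have mean $O(\nu\Sigma^{-1/4})$ and variance of order $\nu$.

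Suppose first that $\nu\le q^2$, so that $r=o(n)$. We expand the binomial characteristic functions and use $\Sigma^{-1/4}\ll\theta\ll1$. This gives
\[
\EE\, e^{-2\mathrm i\theta W_u}=\exp[-2\theta^2\nu(1+o(1))]=1-D+o(D),\qquad D=1-e^{-2\theta^2\nu}\asymp\nu/q^2 .
\]
The sum over $u\notin T$ of $\cos\theta(m_u-2W_u)-\cos\theta m_u$ thus has mean $-(1-o(1))Dn$. Its terms are bounded by $2$ and have second moments at most $4\theta^2\EE W_u^2=O(D)$. By Bernstein's inequality, the sum is below $-Dn/2$, except with probability $\exp(-cr\Sigma/q^2)$. The nodes of $T$ can gain at most $2r<Dn/2$. Since $\Sigma/q^2\gg\log n$, a union bound excludes all these competitors.

Suppose next that $\nu>q^2$. Then $|\EE\, e^{\mathrm i j\theta W_u}|\le e^{-cj^2}$ for $|j|\le q/2$. As $q$ is odd, $2W_u$ takes each residue with probability $O(1/q)$. If $\mathcal S(\sigma')\ge n-o(n)$, at least $n/4$ nodes outside $T$ must contribute $1-o(1)$. Each does so with probability $o(1)$, so the event has probability at most $n^C2^n\,o(1)^{n/4}$. This survives a union bound over $2^n$ competitors. \proofend

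\head{A part common to both ensembles} We turn to Theorem~\ref{th:blind}. We first show that the two ensembles are obtained from the same graph $G'$ by adding a thin layer of edges. We then find labels on which $G'$ is silent, and finally we build the layer from LWE samples.

Match the neutral nodes at random into pairs $(v_p,v_p')$, $p=1,\dots,M$, each with one node from each group, in random order. Put $t_p=\sigma_{v_p}=-\sigma_{v_p'}$. Let $\zeta$ consist of the ordered pairs, the labels and values $Z_u$ on $U$, and the edges inside $U$. Three things remain: the signs $t$, the edges among neutral nodes, and for each $u\in U$ the {\it row} $R_u$ of edges from $u$ to neutral nodes. Put
\[
K=2M\Sigma/n\sim\Sigma^{1/10},\qquad \varepsilon=\Sigma^{-1/2}\log n,\qquad \tau=1/\log n .
\]
Given degrees that satisfy Eq.~(\ref{eq:typ}), the number of edges from any node to neutral nodes is dominated by a binomial variable of mean $(1+o(1))K$. So whp every row has at most $2K$ edges, and there are at most $nK$ edges among neutral nodes. We call these the {\it size bounds}.

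Let $i_u^0$ and $j_u^0$ be the internal and external degrees of $u$ inside $U$, and put
\[
\eta_u=1+\big(|i_u^0-a|+|j_u^0-b|+|Z_u-z|\big)/\sqrt\Sigma .
\]
We call $\zeta$ {\it regular} if $\max_u\eta_u\le4\log n$ and $\sum_u\eta_u^2\le Cn$. This also holds whp.

Let $Q_s$ be the law of a row with an independent Poisson number of edges, of mean $s\Sigma/n$, to each neutral node. Write $i$ and $j$ for the numbers of internal and external edges in a row. Apart from $\Gamma$, the factor of Eq.~(\ref{eq:density}) that involves $R_u$ is
\begin{equation}
Q_1(R_u)\,f_u(i)\,g_u(j)\,\varphi(m_u),\qquad
f_u(i)=\Big(\frac{2(a-z)}{\Sigma}\Big)^{i}\ \prod_{h=0}^{Z_u-1}\Big(1+\frac{i}{i_u^0-h}\Big).
\label{eq:row}
\end{equation}
The function $g_u$ is defined in the same way, with $b$ and $j_u^0$. We call the normalization of Eq.~(\ref{eq:row}) on rows with at most $2K$ edges the {\it row law}.

\begin{lemma}\label{le:split}
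For regular $\zeta$ there are functions $f_u^*,g_u^*=1+o(1)$ on the integers of $[0,2K]$, the same for both ensembles, with the following properties.

{\rm(a)} Draw $R_u'$ with law proportional to $Q_{1-\tau}f_u^*g_u^*$ on rows with at most $2K$ edges. Then draw $H_u$ with law proportional to $Q_\tau(H_u)\varphi(m_u)$, where $m_u$ is computed with the row $R_u'+H_u$. Then $R_u'+H_u$ has the row law, up to a negligible total variation distance.

{\rm(b)} The normalizing constant of the row law and its means of $i$ and $j$ do not depend on $t$. They agree in the two ensembles up to negligible errors.

{\rm(c)} For $i+j\le2K$,
\begin{equation}
\log[f_u^*(i)g_u^*(j)]=\kappa_u+\gamma_u\,(i-j)+\gamma_u'\,(i-j)^2+r_u(i,j),
\label{eq:quad}
\end{equation}
where $\kappa_u$, $\gamma_u$ and $\gamma_u'$ depend only on $\zeta$ and $i+j$. Moreover $|\gamma_u|\le C\eta_u/\sqrt\Sigma$, $|\gamma_u'|\le C/\Sigma$, and $|r_u|\le r_*:=C(K\varepsilon)^3=o(1/\Sigma)$.
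\end{lemma}

\proofbegin We have $i_u^0-Z_u\ge c\Sigma$ and $\sum_{h<Z_u}(i_u^0-h)^{-1}=-\log(1-Z_u/i_u^0)+O(1/\Sigma)$. For complex $x$ with $|x|\le1/\varepsilon$, it follows that
\[
\log f_u(x)=\alpha_ux+O(|x|^2/\Sigma),\qquad |\alpha_u|\le C\eta_u/\sqrt\Sigma .
\]
So $f_u$ is bounded on this disc. By Cauchy's estimate, its forward differences satisfy $|\nabla^hf_u(0)|\le h!\,(C\varepsilon)^h$ for $h\le2K$. Define
\[
f_u^*(i)=\sum_{h=0}^i\binom ih F_h,\qquad F_h=(1-\tau)^{-h}\,\nabla^hf_u(0),
\]
and define $g_u^*$ likewise. The term of order $h$ is at most $(CK\varepsilon)^h$, so $f_u^*=1+o(1)$ and
\[
\log f_u^*(i)=(F_1-F_2/2)\,i+(F_2-F_1^2)\,i^2/2+O\big((K\varepsilon)^3\big).
\]
Here $F_1=O(\eta_u/\sqrt\Sigma)$, $F_2=O(\varepsilon^2)$, and $F_2-F_1^2=(1-\tau)^{-2}[f_u(2)-f_u(1)^2]=O(1/\Sigma)$. Expressing $i$ and $j$ through $i+j$ and $i-j$ gives (c).

A row with law $Q_1$ splits into independent rows with laws $Q_{1-\tau}$ and $Q_\tau$ if each edge goes to the first with probability $1-\tau$. For a binomial variable $i'$ with parameters $i$ and $1-\tau$, Newton's formula gives
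\[
\EE f_u^*(i')=\sum_h\binom ih\nabla^hf_u(0)=f_u(i).
\]
Hence the weight $Q_{1-\tau}(R_u')f_u^*g_u^*\,Q_\tau(H_u)\varphi(m_u)$, summed over all splittings of a row with at most $2K$ edges, is exactly Eq.~(\ref{eq:row}). Larger sums $R_u'+H_u$ carry weight $O(qe^{-cK})$, which is negligible.

Under $Q_\tau$, the internal and external counts are independent Poisson variables of mean $\tau K/2$. By Eq.~(\ref{eq:equi}), averaging $\varphi(m_u)$ over either one gives $1$ up to a negligible error. This proves (a) and the agreement in (b). Independence of $t$ holds because every $t$ puts $M$ neutral nodes in each group. \proofend

\begin{lemma}\label{le:common}
Draw $\zeta$ from the plain ensemble, conditioned to be regular. Draw $t$ uniformly, the edges among neutral nodes from $P_{\rm B}$, and the rows $R_u'$ independently as in Lemma~\ref{le:split}. Call the resulting graph $G'$. Add independent rows $H_u$ with laws proportional to $Q_\tau(H_u)\varphi(m_u)$. For either choice of $\varphi$, the resulting triple $(G,\sigma,U)$ is within total variation distance $o(1)$ of the corresponding ensemble.
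\end{lemma}

\proofbegin Restrict the ensemble to regular $\zeta$ and to the size bounds. Given $\zeta$, let $P^\zeta$ be the law obtained by dropping $\Gamma$ from Eq.~(\ref{eq:density}). Under $P^\zeta$, the vector $t$ is uniform. Given $t$, the rows are independent with the row laws, and the edges among neutral nodes follow $P_{\rm B}$ conditioned on their size bound. By Lemma~\ref{le:split}(a), it suffices to show that $\Gamma$ has a vanishing effect and that $\zeta$ has almost the same law in both ensembles.

Let $E^\zeta$ be the mean of $E$ under the plain $P^\zeta$, rounded to integers. Put $D=|E-E^\zeta|$, $L=1+|E^\zeta-\bar E|$, and $V=nK^2=o(n\Sigma)$. Apply Hoeffding's inequality to the rows, and the Poisson tail bound to the at most $nK$ edges among neutral nodes. With Lemma~\ref{le:split}(b), this gives
\[
P^\zeta(D>y)\le Ce^{-cy^2/V}
\]
for both choices of $\varphi$. Regularity and the size bounds keep $E$ within $o(n\Sigma)$ of $\bar E$. By Eq.~(\ref{eq:gamma}), the true conditional law is therefore proportional to $e^{\Theta}P^\zeta$, where
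\[
\Theta=\log\frac{\Gamma(E)}{\Gamma(E^\zeta)},\qquad |\Theta|\le\frac{CD(L+D)}{n\Sigma}.
\]

Suppose that $L>3\sqrt{n\Sigma}\log n$. The event $D>L/3$ has $e^\Theta P^\zeta$-weight at most $Ce^{-cL^2/V}$. Its complement has weight at least $\frac12e^{-CL^2/(n\Sigma)}$, which is far larger. So, given such a $\zeta$, whp $D\le L/3$, and then $E$ violates Eq.~(\ref{eq:typ}). These $\zeta$ therefore have total probability $o(1)$.

For every other regular $\zeta$, we have $|\Theta|\le o(1)(1+D^2/V)$, because $K\varepsilon\to0$. Hence the $P^\zeta$-mean of $|e^\Theta-1|$ is $o(1)$, uniformly in $\zeta$, and the true conditional law is within $o(1)$ of $P^\zeta$. The unnormalized weight of $\zeta$ is $(1+o(1))\Gamma(E^\zeta)$ times the normalizing constants of the row laws, times a factor that does not involve $\varphi$. By Lemma~\ref{le:split}(b), these weights agree in the two ensembles up to a factor $1+o(1)$. \proofend

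\head{Labels on which the common part is silent} The next step uses two known devices. Auxiliary activation variables~\cite{ES} remove the remainder in Eq.~(\ref{eq:quad}). An auxiliary Gaussian field, as in Ref.~\cite{BaBo}, removes the quadratic term.

\begin{lemma}\label{le:free}
From $(\zeta,G',t)$ one can generate, in polynomial time, data $\mathcal D$ that contain $\zeta$, $G'$, a set $\mathcal F$ of pairs, and the signs $t_p$ for $p\notin\mathcal F$. Given $\mathcal D$, the signs $t_p$ for $p\in\mathcal F$ are independent and uniform. Whp $|\mathcal F|\ge M/\log n$.
\end{lemma}

\proofbegin Let $B_{up}$ be the number of edges of $R_u'$ to $v_p$ minus the number to $v_p'$. The row $R_u'$ then has $i-j=\sigma_u\langle B_u,t\rangle$, while $i+j$ does not depend on $t$. An edge $vv'$ among neutral nodes has weight proportional to $\exp[\sigma_v\sigma_{v'}\,\mathrm{artanh}(\Delta/\Sigma)]$. By Eq.~(\ref{eq:quad}), the law of $t$ given $(\zeta,G')$ is proportional to
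\[
\exp\Big(\langle h,t\rangle+\tfrac12\langle t,Jt\rangle+\sum_ur_u\Big),\qquad
h=\sum_u\gamma_u\sigma_uB_u,\qquad J=2\sum_u\gamma_u'B_uB_u^T+J_0 .
\]
Here $J_0$ comes from the edges among neutral nodes, and whp $\|J_0\|=O(K\Delta/\Sigma)=o(1)$.

We first bound $J$ and $h$, given $(\zeta,t)$. The rows are independent and have density at most $1+o(1)$ with respect to $Q_{1-\tau}$. Thus $\|\EE B_uB_u^T\|\le3\Sigma/n$, and $\|B_u\|\le2K$. The matrix Chernoff bound gives $\|\sum_uB_uB_u^T\|\le6\Sigma$ whp, and so $\|J\|\le C$.

The variance of $h_p$ is at most $C\sum_u\eta_u^2\,\EE B_{up}^2/\Sigma=O(1)$. To bound its mean, exchange the entries of $R_u'$ at $v_p$ and $v_p'$. This preserves $Q_{1-\tau}$ and $\gamma_u$, and it reverses the sign of $B_{up}$. By Eq.~(\ref{eq:quad}), it changes the density by a factor $1+O(\eta_u|B_{up}|/\sqrt\Sigma)$. Hence $|\EE\gamma_uB_{up}|\le C\eta_u^2\,\EE B_{up}^2/\Sigma$. Summing over $u$ gives $|\EE h_p|=O(1)$, and therefore $\EE\|h\|^2=O(M)$.

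We now generate $\mathcal D$ in three steps.

First, activate each row independently with probability $1-e^{-r_*-r_u}\le2r_*$. Record the active rows. Call a pair {\it frozen} if an active row has an edge to it, and record the signs of the frozen pairs. For an inactive row, the factor $e^{r_u}$ is replaced by the constant $e^{-r_*}$. For an active row, it is replaced by a function of frozen signs. The expected number of frozen pairs is at most $4nKr_*=O(M\Sigma r_*)=o(M)$.

Second, put $J_+=J+(1+\|J\|)\,\mathrm{Id}$, and record a Gaussian vector $\omega$ with mean $J_+t$ and covariance $J_+$. As a function of $t$, its density is proportional to $\exp(\langle\omega,t\rangle-\frac12\langle t,J_+t\rangle)$. Since $\|t\|^2=M$, the quadratic terms cancel. The unfrozen signs are now conditionally independent, with laws proportional to $e^{\lambda_pt_p}$, where $\lambda=h+\omega$.

Third, put each unfrozen pair in $\mathcal F$ independently with probability $e^{-|\lambda_p|-\lambda_pt_p}$, and record the signs of all pairs outside $\mathcal F$. A pair in $\mathcal F$ has weight $e^{-|\lambda_p|}$ for either value of its sign. This proves the conditional uniformity.

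Finally, whp $\|\lambda\|^2\le M\log\log n$. Then whp at least $M/3$ unfrozen pairs have $|\lambda_p|\le\sqrt{2\log\log n}$. Each joins $\mathcal F$ with probability at least $\exp(-2\sqrt{2\log\log n})\gg1/\log n$, which gives the bound on $|\mathcal F|$. \proofend

\head{From learning with errors to communities} We now prove Theorem~\ref{th:blind}. We are given a stream of pairs $(\mathbf x,y)$, which are either uniform or LWE samples with an unknown secret $\mathbf s$. Independently of the stream, generate $(G',\sigma)$ and $\mathcal D$ as in Lemmas~\ref{le:common} and~\ref{le:free}. Rejection sampling does this in polynomial time, with negligible error.

Using only $\mathcal F$, choose $d$ disjoint blocks of $\lfloor M/(d\log n)\rfloor$ pairs in $\mathcal F$. Let $\sigma^{\mathbf s}$ be obtained from $\sigma$ by multiplying all labels in block $l$ by $s_l$. By Lemma~\ref{le:free}, the triple $(G',\sigma^{\mathbf s},U)$ has the same law as $(G',\sigma,U)$. We do not know $\sigma^{\mathbf s}$, but it agrees with $\sigma$ on $U$.

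If we add a row $H$ at $u\in U$, the margin of $u$ with respect to $\sigma^{\mathbf s}$ is
\[
m_u=m_u^0(H)+\langle\mathbf x_u(H),\mathbf s\rangle,\qquad
\mathbf x_u(H)_l=\sigma_u\sum_{v\in\text{block }l}\sigma_v\,(R'_{uv}+H_v).
\]
Here $m_u^0(H)$ is the contribution of the neighbors outside the blocks. We can compute $m_u^0(H)$ and $\mathbf x_u(H)$ without knowing $\mathbf s$.

Under $Q_\tau$, the coordinates of $\mathbf x_u(H)$ are independent. Each has an independent Poisson summand of mean $(1-o(1))K/(2d\log^2n)$. This exceeds $q^2\log^2n$, because $dq^2\log^4n\le4\Sigma^{7/100}$. By Eq.~(\ref{eq:equi}), $\mathbf x_u(H)$ is uniform modulo $q$, up to a negligible error.

For each $u\in U$, repeat the following until a row is accepted.
\begin{enumerate}
\item Take a fresh pair $(\mathbf x,y)$ from the stream.
\item Draw $H$ from $Q_\tau$ conditioned on $\mathbf x_u(H)\equiv\mathbf x \bmod q$. Done block by block, this takes about $q$ trials per block.
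\item Accept $H$ as $H_u$ if $y+m_u^0(H)\equiv0 \bmod q$.
\end{enumerate}
The proposal $H$ has law $Q_\tau$, up to a negligible error. If $y$ is uniform, it is accepted with probability $1/q$ whatever its value, so $H_u$ has law $Q_\tau$. If $y=\langle\mathbf x,\mathbf s\rangle+e$, it is accepted exactly when $e\equiv-m_u$. Given $H$, this has probability $\chi(-m_u)=\varphi(m_u)/q$, with the windowed $\varphi$. Then $H_u$ has law proportional to $Q_\tau\varphi(m_u)$. In both cases the rows are conditionally independent, and whp $q\log^2n$ rounds per node suffice.

By Lemma~\ref{le:common}, a uniform stream produces the plain ensemble with labels $\sigma$. An LWE stream produces the windowed ensemble with labels $\sigma^{\mathbf s}$. Both statements hold up to $o(1)$ in total variation, and in both cases we know the labels on $U$. A polynomial-time distinguisher with non-vanishing advantage would therefore contradict (H).

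For the last claim, run the algorithm and accept with probability $|\sum_{u\in U}\hat\sigma_u\sigma_u|/n$. This differs from the overlap by at most $2M/n=o(1)$. \proofend

\head{Above the threshold} We prove Theorem~\ref{th:thr}(i). Put $e=\sigma/\sqrt n$. Let $\Pi_1$ project onto the orthogonal complement of the constant vector, and let $\Pi$ project onto that of the constant vector and $e$. We show that, for a constant $\lambda_*>2$, whp
\begin{equation}
\lambda_{\max}(\Pi_1A\Pi_1)=(\lambda_*+o(1))\sqrt\Sigma,\qquad \|\Pi A\Pi\|=(2+o(1))\sqrt\Sigma,\qquad \|\Pi_1A\Pi_1\|=O(\sqrt\Sigma).
\label{eq:spec}
\end{equation}
This forces a top unit eigenvector $v$ of $\Pi_1A\Pi_1$ to satisfy $|\langle v,e\rangle|\ge c_0$ for a constant $c_0>0$. Put $L=2/c_0$, and choose independent signs $\hat\sigma_u$ whose means are $\sqrt n\,v_u/L$, clipped to $[-1,1]$. The clipped coordinates have $\sum|v_u|\le\sqrt n/L$. So the overlap is whp at least $(c_0-1/L)/L-o(1)$.

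It suffices to prove Eq.~(\ref{eq:spec}) in the plain ensemble. Indeed, Lemma~\ref{le:common} couples the two ensembles so that whp they differ only in the rows $H_u$. Subtract $\tau\Sigma/n$ from each entry of these rows. By Eq.~(\ref{eq:equi}), each then has second-moment matrix $(\tau\Sigma/n)\,\mathrm{Id}$ in both ensembles, up to a negligible error. Each has norm at most $2K$, except with negligible probability. By the matrix Chernoff bound, the two adjacency matrices differ whp by $O(\sqrt{\tau\Sigma})=o(\sqrt\Sigma)$ in norm.

In the plain ensemble, regard each unit of $X$ or $Y$, and each half-edge of a neutral node, as a {\it single stub}. Regard each unit of $Z$ as a {\it double stub}, with one internal and one external half-edge. There are three types of stub in each group. Condition on $\sigma$, on $U$, on the number of stubs of each type, and on the matching of their half-edges. The stubs are then placed on nodes independently. The position of stub $\alpha$ has a law $p_\alpha$ that depends only on its type. This vector has entries $O(1/n)$ and is within $o(n^{-1/2})$ of the uniform law on its group in Euclidean norm.

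The matching links the stubs into paths and cycles. No stub is linked to itself, and no two stubs are linked twice. A path continues at each step with probability at most $\rho+o(1)$, so whp all components have at most $\log^2n$ stubs. Thus $A$ is a sum of independent matrices of norm $O(\log^2n)$, one for each component.

Whp, the numbers of stubs of each type, and of edges between two types, are within $O(\sqrt{n\Sigma}\log n)$ of the values given by the Poisson means and uniform matching. The conditional mean of $A$ therefore has entries $a/N$ within groups and $b/N$ across, up to $O(\sqrt{n\Sigma}\,n^{-2}\log n)$. Hence $\Pi_1(\EE A)\Pi_1=\Delta\,ee^T+o(1)$ in norm.

We use the universality theorem of Brailovskaya and van Handel~\cite{BvH}. Let $X$ be a fixed symmetric $n\times n$ matrix plus a sum of independent centered ones of norm at most $R$. Put $s^2=\|\EE(X-\EE X)^2\|$, and let $s_*^2$ be the largest variance of $\langle x,Xy\rangle$ over unit vectors $x,y$. Compare $X$ with a Gaussian matrix whose entries have the same mean and covariance. With probability at least $1-ne^{-t}$, the Hausdorff distance between their spectra is
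\begin{equation}
O\big(s_*t^{1/2}+R^{1/3}s^{2/3}t^{2/3}+Rt\big).
\label{eq:bvh}
\end{equation}

To identify the Gaussian matrix, write the indicator vector of the position of $\alpha$ as $p_\alpha+\xi_\alpha$. Let $\bar p_\alpha$ be the sum of $p_{\alpha'}$ over the stubs $\alpha'$ linked to $\alpha$. Then
\[
A-\EE A=\sum_\alpha\big(\xi_\alpha\bar p_\alpha^T+\bar p_\alpha\xi_\alpha^T\big)+\sum_{\text{edges }\alpha\alpha'}\big(\xi_\alpha\xi_{\alpha'}^T+\xi_{\alpha'}\xi_\alpha^T\big).
\]
All summands are uncorrelated, so they become independent in the Gaussian matrix. They fall into a bounded number of classes with equal covariance. The vector $\xi_\alpha$ has the covariance of a Gaussian vector with independent entries of variances $p_\alpha$, multiplied by $\mathrm{Id}-p_\alpha\mathbf 1^T$. On vectors supported in the group of $\alpha$, this operator is $\Pi+o(1)$.

Up to $o(\sqrt\Sigma)$ in norm, the second sum thus becomes $\Pi W'\Pi$, where the symmetric matrix $W'$ has independent Gaussian entries. Their variances are constant on finitely many blocks and equal $(1+o(1))\Sigma/n$, doubled on the diagonal.

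In the first sum, $\Pi_1\bar p_\alpha=\pm e/\sqrt n+o(n^{-1/2})$ for a single stub. For a double stub it is $o(n^{-1/2})$, because the two neighbors lie in opposite groups. There are $(1-\rho+o(1))N\Sigma$ single stubs in each group. The Gaussian counterpart of $\Pi_1A\Pi_1/\sqrt\Sigma$ is therefore, up to $o(1)$ in norm,
\begin{equation}
\Pi W\Pi+\delta\,ee^T+\sqrt{1-\rho}\,\big(ge^T+eg^T\big).
\label{eq:gauss}
\end{equation}
Here $W$ is drawn from the Gaussian orthogonal ensemble with limiting spectrum $[-2,2]$, and $g$ is an independent centered Gaussian vector of covariance $\Pi/n$. The same description gives $s=O(\sqrt\Sigma)$ and $s_*=O(\sqrt{\Sigma/n})$. With $t=2\log n$, the error in Eq.~(\ref{eq:bvh}) is $o(\sqrt\Sigma)$ for both $\Pi_1A\Pi_1$ and $\Pi A\Pi$.

The last two claims of Eq.~(\ref{eq:spec}) follow. By the Schur complement formula, an eigenvalue $\lambda$ of the matrix~(\ref{eq:gauss}) above the spectrum of $\Pi W\Pi$ is a root of $\lambda-\delta=(1-\rho)\langle g,(\lambda-\Pi W\Pi)^{-1}g\rangle$. By the semicircle law, this equation converges to
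\[
\lambda-\delta=(1-\rho)\,\frac{\lambda-\sqrt{\lambda^2-4}}2 .
\]
The left side increases and the right side decreases. There is a root $\lambda_*>2$ exactly when $2-\delta<1-\rho$, that is, when $\delta>1+\rho$. \proofend

\head{Below the threshold} We prove Theorem~\ref{th:thr}(ii). By Theorem~\ref{th:blind}, we need only treat the plain ensemble. We use a truncated second moment, in the spirit of Ref.~\cite{BMNN}.

Let $P_0$ be the Poisson block model with $a=b=\Sigma/2$, which has no communities. Let $\mathcal K$ be the event that the total degrees $k_u$ satisfy
\[
\max_u|k_u-\Sigma|\le2\sqrt\Sigma\log n,\qquad \sum_u(k_u-\Sigma)=O(\sqrt{n\Sigma}\log n),\qquad \sum_u(k_u-\Sigma)^2=(1+\rho+o(1))\,n\Sigma .
\]
We fix the tolerances so that $\mathcal K$ holds whp in the plain ensemble. Put $P_*=P_0(\,\cdot\,|\mathcal K)$.

In these ranges, Stirling's formula replaces the Poisson probabilities at each node by Gaussian densities, up to a factor $1+o(1)$. On $\mathcal K$, the law of the degrees under $P_0$ is within a factor $e^{o(n)}$ of that of independent Poisson variables. The Chernoff bound for a sum of squared Gaussians gives
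\[
\log P_0(\mathcal K)\le-\tfrac n2\,[\rho-\log(1+\rho)]+o(n).
\]
For typical degrees, we have $\log\Gamma(E)=o(n)$ and
\[
\log\frac{P_{\rm B}(G)}{P_0(G)}=(E_++E_-)\log\Big(1+\frac\Delta\Sigma\Big)+E_0\log\Big(1-\frac\Delta\Sigma\Big)=\frac{n\delta^2}4+o(n).
\]
The sum of $w$ over the typical range of $Z$ is at most $1+o(1)$ times the ratio of the bivariate normal density with correlation $\rho$ to the product of its marginals. As the empirical second moments converge, the logarithms of these ratios sum to $-\frac n2\log(1-\rho^2)+o(n)$. Equation~(\ref{eq:density}) now shows that, for every set $\mathcal E$ of graphs,
\begin{equation}
P(\mathcal E\,|\,\sigma)\le o(1)+e^{n\Lambda+o(n)}P_*(\mathcal E\cap\mathcal T_\sigma),\qquad \Lambda=\frac{\delta^2}4-\frac\rho2-\frac12\log(1-\rho).
\label{eq:change}
\end{equation}
Here $\mathcal T_\sigma$ may be any event that holds whp given $\sigma$.

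To choose it, put $\beta_1=\delta(1+\rho)/(1-\rho)$ and $\beta_2=\rho/(1-\rho)\ge0$, and define
\[
F(v)=\frac{\beta_1\langle v,Av\rangle}{\sqrt\Sigma}-\frac{\beta_2\|Av\|^2}{\Sigma},\qquad
\Phi(y)=\frac{\beta_1^2y^2}{4(1+2\beta_2y)}-\frac12\log(1+\beta_2y).
\]
Whp, $F(\sigma)/n$ tends to $\beta_1\delta-\beta_2(\delta^2+1-\rho)=2[\Lambda+\Phi(1)]$. We take $\mathcal T_\sigma=\{F(\sigma)\ge2n[\Lambda+\Phi(1)]-o(n)\}$. Direct substitution gives
\[
\Psi(x)=\Phi(1+x)+\Phi(1-x)-2\Phi(1).
\]

Fix $x_0<1$. We claim that, uniformly over balanced $\sigma,\sigma'$ with $x=\langle\sigma,\sigma'\rangle/n\in[0,x_0]\cup\{1\}$,
\begin{equation}
P_*(\mathcal T_\sigma\cap\mathcal T_{\sigma'})\le\exp\{n[\Psi(x)-2\Lambda]+o(n)\}.
\label{eq:pair}
\end{equation}
Put $\sigma_\pm=(\sigma\pm\sigma')/2$ and $y_\pm=1\pm x$. Then $\|\sigma_\pm\|^2=ny_\pm/2$ and $F(\sigma)+F(\sigma')=2[F(\sigma_+)+F(\sigma_-)]$. The values of $(\sigma_u,\sigma'_u)$ divide the nodes into four classes. When $x=1$, omit $\sigma_-$ and the two empty classes.

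Condition on the total degrees, so that $P_*$ becomes a configuration model with $D\sim n\Sigma$ half-edges. Let $\pi_k$ be the fraction of half-edges in class $k$. Let $\pi_{kl}$ be the fraction that lie in class $k$ and are matched into class $l$. Counting matchings shows that a given table $(\pi_{kl})$ has probability at most
\[
n^C\exp\Big(-\frac D2\sum_{k,l}\pi_{kl}\log\frac{\pi_{kl}}{\pi_k\pi_l}\Big).
\]
There are only polynomially many tables. In proving Eq.~(\ref{eq:pair}), we may thus discard those whose exponent is below $-C_1n$, for a large constant $C_1$. The others have $\pi_{kl}=\pi_k\pi_l+O(\Sigma^{-1/2})$, by Pinsker's inequality. Their exponent is therefore $-(D/4)\sum_{k,l}(\pi_{kl}-\pi_k\pi_l)^2/(\pi_k\pi_l)+o(n)$.

The table determines the numbers $\mu_\pm=\langle\sigma_\pm,A\sigma_\pm\rangle/(\sqrt\Sigma\,\|\sigma_\pm\|^2)$. As functions of the class, $\sigma_+$ and $\sigma_-$ have disjoint supports and $\pi$-means $O(\varepsilon)$. Bessel's inequality for the orthogonal functions $\sigma_+\otimes\sigma_+$ and $\sigma_-\otimes\sigma_-$ bounds the probability of the table by $\exp[-n(\mu_+^2+\mu_-^2)/4+o(n)]$.

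Let $V_\pm$ be the vector $A\sigma_\pm/\sqrt\Sigma$ with its mean on each class subtracted. It is orthogonal to $\sigma_\pm$, and $\beta_2\ge0$, so
\[
F(\sigma_\pm)\le\frac{ny_\pm}2\big(\beta_1\mu_\pm-\beta_2\mu_\pm^2\big)-\beta_2\|V_\pm\|^2 .
\]
Given the table, the classes of the partners are assigned uniformly among the half-edges of each class $k$. At the cost of a factor $n^C$, we may assign them independently, with probabilities $\pi_{kl}/\pi_k$. The pairs $(V_{+,u},V_{-,u})$ are then independent. Uniformly in $u$, they converge to independent centered normal variables of variances $y_\pm/2$. Hence the conditional mean of $\exp[-\beta_2(\|V_+\|^2+\|V_-\|^2)]$ is at most $e^{o(n)}\prod_\pm(1+\beta_2y_\pm)^{-n/2}$.

The maximum over $\mu$ of $y(\beta_1\mu-\beta_2\mu^2)/2-\mu^2/4$ is the first term of $\Phi(y)$. So the retained tables contribute at most $\exp\{n[\Phi(y_+)+\Phi(y_-)]+o(n)\}$ to the mean of $e^{F(\sigma_+)+F(\sigma_-)}$. Markov's inequality gives Eq.~(\ref{eq:pair}).

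Now fix $\epsilon>0$ and an algorithm $\hat\sigma$, which we may take to be deterministic. Let $\mathcal B_G$ be the set of balanced $\sigma$ with $G\in\mathcal T_\sigma$ and $\langle\sigma,\hat\sigma(G)\rangle\ge\epsilon n$. Let $b_G$ be its density among balanced labelings. By Eq.~(\ref{eq:change}),
\[
P(\langle\sigma,\hat\sigma\rangle\ge\epsilon n)\le o(1)+e^{n\Lambda+o(n)}\big(\EE_*b_G^2\big)^{1/2}.
\]
If $\mathcal B_G$ is nonempty, its average has norm at least $\epsilon\sqrt n$. So at least a fraction $\epsilon^2/2$ of its ordered pairs have $x\ge\epsilon^2/2$. Among all pairs of balanced labelings, a given value of $x$ has frequency $e^{-nI(x)+o(n)}$. Thus
\[
\EE_*b_G^2\le\frac2{\epsilon^2}\sum_{x\ge\epsilon^2/2}e^{-nI(x)+o(n)}P_*(\mathcal T_\sigma\cap\mathcal T_{\sigma'}).
\]
Choose $x_0<1$ with $I(x_0)>\Psi(1)$. For $x\le x_0$, use Eq.~(\ref{eq:pair}). For $x>x_0$, bound the probability by $P_*(\mathcal T_\sigma)$ and use Eq.~(\ref{eq:pair}) at $x=1$. Since $\Psi<I$ on $(0,1]$, the right side is at most $e^{-2n\Lambda-cn}$, with $c>0$ depending on $\epsilon$. Hence $P(\langle\sigma,\hat\sigma\rangle\ge\epsilon n)\to0$. The same holds for $-\hat\sigma$. \proofend

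\head{Moderately correlated degree sequences} It remains to prove Theorem~\ref{th:thr}(iii). The coefficients of $x^{2j}$ in $\Psi$ and $I$, for $j\ge1$, are
\[
\Psi_j=\frac{\rho^{2j}}{2j}+\frac{\delta^2(1-\rho)}{2(1+\rho)}\Big(\frac{2\rho}{1+\rho}\Big)^{2j-2},\qquad I_j=\frac1{2j(2j-1)} .
\]
The inequality $\Psi_1<I_1$ is equivalent to $\delta<1+\rho$. If this holds and $\rho\le1/4$, then $\Psi_j\le16^{-j}/(2j)+\frac12(4/25)^{j-1}$. At $j=2$ this bound is below $0.081<I_2$. From there on, each step multiplies it by at most $4/25$, while $I_{j+1}/I_j\ge2/5$. So $\Psi_j<I_j$ for all $j$, which establishes Eq.~(\ref{eq:main}). For comparison, the eigenvector ansatz of Ref.~\cite{Rad}, evaluated at correlation $\rho$ and large $\Sigma$, gives $\delta^2-2\delta+1-\rho=0$. Its larger root is $1+\sqrt\rho$, so it predicts the direction of the shift but overestimates its size.

\head{Strongly correlated degree sequences} For $\rho=2/3$ and $\delta=1.1$, we have $\Psi_j=(4/9)^j/(2j)+0.121\,(0.64)^{j-1}$. The first three partial sums are below $0.35$, $0.48$ and $0.54$. The full sum is $\frac12\log\frac95+\frac{121}{360}<0.631$. The first four partial sums of $I_j$ are at least $0.5$, $0.58$, $0.61$ and $0.634$. Every partial sum of $I_j-\Psi_j$ thus exceeds $0.003$, and summation by parts gives $\Psi<I$ on $(0,1]$. \proofend

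This example displays the paradox. With independent degrees and $\delta=1.1$, about $86\%$ of the nodes have a positive margin, and the spectral algorithm beats a random guess. In the windowed ensemble with $\rho=2/3$, the two degree distributions are asymptotically the same. Now about $97\%$ of the nodes have a positive margin, and the graph determines the partition exactly. Yet, under (H), no polynomial-time algorithm beats a random guess.

\bigskip\noindent In summary, the pairing of internal and external degrees acts on two scales. The correlation on the scale $\sqrt\Sigma$ sets the threshold $(1+\rho)\sqrt\Sigma$, which for $\rho\le1/4$ is information-theoretic in the plain ensemble. Alignment within narrow windows removes the information-theoretic obstacle entirely. Under (H), it leaves the accuracy of every efficient algorithm unchanged. For $\rho=0$, this turns the classical value $\sqrt\Sigma$ into a purely computational threshold. We have not treated bounded degrees, negative correlation, or the critical point $\delta=1+\rho$. We do not prove that Eq.~(\ref{eq:main}) is sharp for $\rho>1/4$, and our hardness result does not cover the fully sorted sequences of Ref.~\cite{Rad}.

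\bigskip\noindent We close with a consequence for benchmarks~\cite{GN,LFR}. When every method fails on a test graph, it is tempting to conclude that the planted partition is no longer present in it. The windowed ensemble shows that, under (H), this inference is asymptotically invalid even for two equal groups with Poisson degrees. Its graphs can be generated in polynomial time. Their planted partition is whp the unique maximizer of an explicit quality function. Below the threshold, no efficient method finds any partition correlated with it.

\end{document}
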